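# Optimal Mistake Bounds for Multiclass Problems in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer and Singer proved that their ultraconservative algorithms make at most $2(R/\gamma)^2$ mistakes on a $k$-class sequence in $\mathbb R^n$ of radius $R$ and margin $\gamma$. We show that under the same hypothesis the exponent $2$ can be lowered to $2(n-1)/(n+3)$, and no further. More precisely, put $A=(R/\gamma)^{2(n-1)/(n+3)}$ and $\kappa=\min\{k,A\}$. For every fixed $n\ge2$, the optimal mistake bound is $\Theta(\kappa\ln(eA/\kappa))$, and a polynomial-time algorithm attains it. A simpler algorithm, polynomial in $n$ as well, makes $O(\min\{(R/\gamma)^2,\,A\ln(2R/\gamma)\})$ mistakes with an absolute constant. Finally, we extend the optimal bound, without the guarantee on running time, to classifiers with several prototypes per class and to non-separable sequences.

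## 1. Introduction

In an online multiclass problem a learner receives instances from $\mathbb R^n$ one at a time, guesses one of $k$ labels for each, and is then told the correct label. The basic guarantee is Theorem 3 of Crammer and Singer (2003). Suppose that the instances have norm at most $R$, and that some matrix of class prototypes with unit Frobenius norm classifies them with margin $\gamma$. Write $B=R/\gamma$. Then every algorithm in their additive ultraconservative family makes at most $2B^2$ mistakes, however large $k$ is.

The standard example showing that the order $B^2$ is necessary uses about $B^2$ orthogonal instances. It does not tell us what is possible in a given space $\mathbb R^n$. We answer that question. Define

$$A=B^{2(n-1)/(n+3)},\qquad \kappa=\min\{k,A\},\qquad \Phi(k)=\kappa\ln\frac{eA}{\kappa}. \tag{1}$$

For every fixed $n\ge 2$, the optimal mistake bound has order $\Phi(k)$, uniformly in $k$ and $B$. Since $\Phi(k)\le A$, with equality for $k\ge A$, the best bound that is independent of the number of classes has order $A$. This is $B^{2/5}$ in the plane, $B^{2/3}$ in three dimensions and $B$ in five. It reaches the order $B^2$ only when $n$ is of order $\ln B$ or larger.

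Section 3 explains the exponent by showing that only $O(A)$ labels can occur in a separable sequence. In Section 4 we combine this fact with a cutting-plane learner and come within a factor $O(\ln 2B)$ of $A$ in all dimensions. Section 5 contains the main result. It removes the logarithm by running local copies of that learner on a hierarchy of grids, each copy with a mistake budget. Section 6 gives the matching lower bound, which holds also for randomized learners. Section 7 treats non-separable data and several prototypes per class, an extension that Crammer and Singer proposed for future research.

**Related Work** The bound $2B^2$ remains the reference point for Perceptron-type multiclass algorithms. Passive-aggressive algorithms (Crammer et al., 2006) and the recent multiplicative-margin Perceptrons (Rachkovskij et al., 2026) have the same quadratic dependence. Beygelzimer et al. (2019) record lower bounds of $\lfloor B^2\rfloor$ for deterministic learners and half of that for randomized ones, when the dimension is unrestricted.

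Two kinds of bounds use the dimension. Cutting-plane learners, which go back to Maass and Turán (1994), make $O(kn\ln 2B)$ mistakes. Guruganesh et al. (2021) cite this as the best classical dimension-dependent bound. The nearest-neighbor rule on normalized instances makes $O(B)^{n-1}$ mistakes by a packing argument, which beats $B^2$ only in the plane. The minimum of these three bounds is the best earlier guarantee known to us. For fixed $n$, our results show that it is optimal when $k\le A^{1-\Omega(1)}$, and improve it by a power of $B$ when $k\ge A^{1+\Omega(1)}$.

We borrow several tools. The learner of Section 4 is a version of the Bayes point method (Herbrich et al., 2001; Gilad-Bachrach et al., 2004), implemented by sampling as in Bertsimas and Vempala (2004). Section 3 adapts the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975). Counting convex regions through the product of their volumes and the volumes of their polars is an idea we take from Arya et al. (2012). The entropy estimate of Section 7 is a variant, for polytopes with few vertices, of the theorem of Bronshtein (1976), and rests on a covering theorem of Arya et al. (2023). Large-margin classifiers with several prototypes per class were studied in the batch setting by Aiolli and Sperduti (2005).

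## 2. Preliminaries

Throughout, $n,k\ge2$ and $B\ge1$. Norms are Euclidean for vectors and Frobenius for matrices, and $\mathbb B$ is the closed unit ball. The $r$th row of a matrix $\mathbf M$ is $M_r$. The letters $c,C,C_0,C_1$ denote positive absolute constants, with $C_0,C_1\ge1$. The sign $\lesssim$ hides a factor that depends only on $n$.

Dividing the instances by $R$ and multiplying the prototypes by $R/\gamma$ puts the hypothesis of Crammer and Singer in the following form.

**Definition 1** *A sequence $(x^1,y^1),\dots,(x^T,y^T)$ in $\mathbb B\times\{1,\dots,k\}$ is $B$-separable if there is $\mathbf M^*\in\mathbb R^{k\times n}$ with $\|\mathbf M^*\|\le B$ and*

$$(M^*_{y^t}-M^*_r)\cdot x^t\ge1\qquad\text{for all } t \text{ and all } r\ne y^t .$$

For finite nonempty sets $P,Q\subset\mathbb R^n$ let

$$h_P(x)=\max_{p\in P}p\cdot x,\qquad \operatorname{dist}(P,Q)=\max_{\|x\|=1}|h_P(x)-h_Q(x)| .$$

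The second quantity is the Hausdorff distance between the two convex hulls.

A smaller exponent requires new algorithms. For $k=n=2$ the additive family is the Perceptron. Give it the instances $(\epsilon,\frac12),(\epsilon,-1),(\epsilon,1),(\epsilon,-1),\dots$, all with the first label. After $t$ updates its weight vector is $(t\epsilon,\pm\frac12)$, and the next instance gets the score $t\epsilon^2-\frac12$. It therefore makes order $\epsilon^{-2}$ mistakes, while $B$ has order $\epsilon^{-1}$.

## 3. From the Margin to the Number of Labels

A label can occur only if its prototype sticks out of the convex hull of the other prototypes. In a given dimension, many prototypes can stick out only if they are long, and the Frobenius norm limits how many long prototypes there are. The next lemma balances these two constraints.

**Lemma 2** *Let $P\subset\mathbb R^n$ be finite and nonempty, with $\sum_{p\in P}\|p\|^2\le B^2$. Then some $P'\subseteq P$ satisfies $|P'|\le C_0A$ and $\operatorname{dist}(P,P')\le1/20$.*

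**Proof** Put $\eta=1/20$. Call $(p,u)$ a contact pair if $p\in P$, $\|u\|=1$ and $p\cdot u=h_P(u)$. Choose a maximal family of contact pairs $(p_1,u_1),\dots,(p_j,u_j)$ such that

$$(p_i-p_l)\cdot(u_i-u_l)>\eta\qquad(i\ne l). \tag{2}$$

The $p_i$ are distinct, so the family is finite. Let $P'=\{p_1,\dots,p_j\}$. By maximality, every contact pair $(p,u)$ has an index $i$ with $(p-p_i)\cdot(u-u_i)\le\eta$. Since $(p-p_i)\cdot u_i\le0$, we get $p_i\cdot u\ge h_P(u)-\eta$. Hence $\operatorname{dist}(P,P')\le\eta$.

To bound $j$, assume $j\ge3$ and put $\rho=B\sqrt{2/j}$. At least $j/2$ of the $p_i$ have norm at most $\rho$, and we keep only these. At least two remain, so (2) gives $\eta<4\rho$. Put $\sigma=\sqrt{\rho\eta}\le2\rho$, and let $K\subseteq2\rho\mathbb B$ be the sum of $\rho\mathbb B$ and the convex hull of the remaining points.

The point $z_i=p_i+\rho u_i$ maximizes $u_i\cdot z$ over $K$, and

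$$\|z_i-z_l\|^2\ge4\rho\,(p_i-p_l)\cdot(u_i-u_l)>4\sigma^2 .$$

The half-balls $\{z:\|z-z_i\|\le\sigma,\ u_i\cdot(z-z_i)>0\}$ are therefore disjoint subsets of $(K+\sigma\mathbb B)\setminus K$. By Steiner's formula and the monotonicity of intrinsic volumes, this shell has volume at most

$$\big((2\rho+\sigma)^n-(2\rho)^n\big)\operatorname{vol}\mathbb B\le n\sigma(4\rho)^{n-1}\operatorname{vol}\mathbb B .$$

It follows that $j\le4n(4\rho/\sigma)^{n-1}\le(32\sqrt{\rho/\eta})^{n-1}$. Substituting the value of $\rho$ gives $j^{(n+3)/4}\le(CB)^{(n-1)/2}$, and so $j\le C^2A$. ■

**Corollary 3** *At most $C_0A$ distinct labels occur in a $B$-separable sequence.*

**Proof** Apply Lemma 2 to the rows of $\mathbf M^*$. On $x^t$, the row $M^*_{y^t}$ beats every other row by at least $1$. It is thus different from every other row, and it must belong to $P'$. ■

## 4. A Centroid-Based Multiclass Algorithm

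Corollary 3 suggests a learner that pays only for the labels it meets. Let $\mu$ be the standard Gaussian measure on a space of matrices. We call $\mathbf W$ *central* for a convex set $V$ if every closed half-space $H$ containing $\mathbf W$ satisfies $\mu(V\cap H)\ge\mu(V)/4$. The algorithm in Figure 1 predicts with a central matrix. It has no parameters.

> **Initialize:** No labels are known and no constraints are stored.
>
> **Loop:** For $t=1,2,\dots,T$
> - Let $j$ be the number of known labels, and let $V\subseteq\mathbb R^{j\times n}$ be the cone defined by the stored constraints. If $V$ has changed, find a central matrix $\mathbf W$ for it.
> - Receive $x^t$ and predict a known label $\hat y^t$ that maximizes $W_r\cdot x^t$. If $j=0$, predict arbitrarily.
> - Receive $y^t$. If it is new, add it to the known labels. Otherwise, if $\hat y^t\ne y^t$, store the constraint $(M_{y^t}-M_{\hat y^t})\cdot x^t\ge0$ on the matrices $\mathbf M\in V$.

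*Figure 1: The Centroid algorithm.*

### 4.1 Analysis

We use the inequality of Šidák (1967): the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**Lemma 4** *Suppose that Centroid receives instances from $\mathbb B$ with $j$ distinct labels, and that $\mathbf U\in\mathbb R^{j\times n}$ classifies them with margin at least $1$ among these labels. For every $\sigma\in(0,1]$, the number of mistakes is at most*

$$j+19\sigma^2\|\mathbf U\|^2+5jn\ln(1/\sigma).$$

**Proof** Let $m$ be the number of stored constraints. There are at most $j+m$ mistakes. A new label adds an unconstrained row and leaves $\mu(V)$ unchanged. A new constraint removes, up to a null set, a closed half-space that contains $\mathbf W$. At the end, therefore, $\mu(V)\le(3/4)^m$.

Write the constraints as $\mathbf M\cdot\mathbf Z_i\ge0$, where $\|\mathbf Z_i\|^2\le2$ and $\mathbf U\cdot\mathbf Z_i\ge1$. Let $S=\{\mathbf M:|\mathbf M\cdot\mathbf Z_i|\le3\text{ for all }i\}$. Each of these slabs has measure at least $0.96$, so $\mu(S)\ge0.96^m$. Moreover, $V\supseteq3\sigma\mathbf U+\sigma S$.

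A change of variables gives $\mu(\sigma S)\ge\sigma^{jn}\mu(S)$. Averaging the density at $w+z$ and $w-z$ gives $\mu(w+S')\ge e^{-\|w\|^2/2}\mu(S')$ for every symmetric set $S'$. Together these yield

$$(3/4)^m\ge e^{-4.5\sigma^2\|\mathbf U\|^2}\,\sigma^{jn}\,0.96^m .$$

Take logarithms and use $\ln(0.96/0.75)>0.24$. ■

**Theorem 5** *On every $B$-separable sequence, Centroid makes at most $C\min\{B^2,\ A\ln 2B\}$ mistakes.*

**Proof** By Corollary 3, $j\le C_0A\le C_0B^2$. Apply Lemma 4 to the rows of $\mathbf M^*$ whose labels occur. The choice $\sigma=1$ gives $j+19B^2$. The choice $\sigma=B^{-4/(n+3)}$ gives at most $j+19A+20j\ln B$. ■

### 4.2 Implementation

We use three facts about log-concave distributions from Lovász and Vempala (2007).

1. Every closed half-space containing the mean has probability at least $1/e$.
2. A one-dimensional log-concave density of variance $1$ is bounded by $1$.
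3. One can sample approximately in polynomial time, given an oracle for the density and polynomial bounds on its inner and outer radii.

Since $1/e-1/10>1/4$, the first two facts show that a matrix is central if it lies within Mahalanobis distance $1/10$ of the mean of $\mu$ conditioned on $V$. With high probability, an average of polynomially many samples is such a matrix.

The third fact applies because $V$ contains the ball of radius $1/(2\|\mathbf U\|)$ around the unit vector $\mathbf U/\|\mathbf U\|$, and convex programming finds a comparable ball. Thus Centroid can be run in time polynomial in $n$, $B$ and $1/\zeta$ per round, with total failure probability $\zeta$. This is what we mean below by polynomial time.

## 5. A Multiscale Multiclass Algorithm

Centroid may spend order $\ln B$ mistakes on each label. On a small cell of the instance space, however, the competing prototypes are usually close to one another, and a local copy of Centroid spends much less. Local copies have two weaknesses. Some cells contain very different prototypes, and a label that extends over many cells is paid for in each of them. We therefore give every cell a budget, and pass its examples to a coarser grid once the budget is spent.

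Put $d=n-1$. Dividing an instance by its $\ell_\infty$ norm does not decrease its margin, and places it on one of the $2n$ facets of $[-1,1]^n$. We run a separate learner for each facet, so it suffices to consider one. Parametrize it affinely by $u\in[0,1]^d$. The score of class $r$ becomes an affine function $\ell_r(u)=a_r\cdot u+b_r$, where $\sum_r\|a_r\|^2\le4B^2$. Every example with label $r$ lies in the convex set

$$K_r=\{u\in[0,1]^d:\ \ell_r(u)\ge\ell_s(u)+1\text{ for all }s\ne r\},$$

which we call the *core* of $r$.

Let $N$ be the least power of two with $N\ge B^{2/(n+3)}$. Then

$$A\le N^d\le2^dA,\qquad \sum_r\|a_r\|^2\le4N^{d+4}. \tag{3}$$

For each power of two $\lambda$ with $1\le\lambda\le N$, partition $[0,1]^d$ into dyadic cubes of side $\lambda/N$, called *$\lambda$-cells*. These partitions are nested. Put

$$\beta=\frac2{3d+8},\qquad \pi_\lambda=20+5n\ln(n\lambda^4),$$

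and let $\lambda_0$ be the least power of two with $\lambda_0\ge2(A/\kappa)^{1/\beta}$. The algorithm, which takes $n$, $k$ and $B$ as input, appears in Figure 2.

> **Initialize:** The *levels* are the powers of two $\lambda$ with $\lambda_0\le\lambda\le\sqrt N$; there may be none. Every cell of every level is open, has credit $0$, and owns a copy of Centroid. One further copy is the *fallback*.
>
> **Loop:** For $t=1,2,\dots,T$
> - Receive $x^t$ and compute its point $u\in[0,1]^d$.
> - If no open cell contains $u$, let the fallback predict on $x^t$, and give it $y^t$.
> - Otherwise, let $Q$ be the smallest open cell containing $u$. Let $\lambda$ be its level and $u_Q$ its lowest corner.
>   1. Let the copy owned by $Q$ predict on $\big(N(u-u_Q)/\lambda,\ 1\big)/\sqrt n$, and give it $y^t$.
>   2. If $Q$ has received the label $y^t$ for the first time, and fewer than $2^d$ other $\lambda$-cells have received it, add $1$ to the credit of $Q$.
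>   3. Close $Q$ permanently if its copy has made more than $\pi_\lambda\big(\operatorname{credit}(Q)+\lambda^{d-1/2}\big)$ mistakes.

*Figure 2: The Cascade algorithm on one facet.*

### 5.1 The Geometry of the Cores

For a convex body $S\subset\mathbb R^d$ with the origin in its interior, the polar body is $S^\circ=\{z:z\cdot v\le1\text{ for all }v\in S\}$. We use the classical lower bound on the volume product (see Bourgain and Milman, 1987):

$$\operatorname{vol}(S)\operatorname{vol}(S^\circ)\gtrsim1. \tag{4}$$

Both of our counting arguments rest on the following packing lemma.

**Lemma 6** *Let $h$ be a maximum of finitely many affine functions on $\mathbb R^d$, and let $\rho,\eta>0$. For $i=1,\dots,m$, let $u_i\in[0,1]^d$, and let $g_i\le h$ be affine with $g_i(u_i)=h(u_i)$ and $\|\nabla g_i\|\le\rho$. Define*

$$f_i(u)=h(u)-g_i(u)+\rho\|u-u_i\|^2,\qquad S_i=\{v:f_i(u_i+v)\le\eta\},\qquad D_i=\eta S_i^\circ\cap3\rho\mathbb B .$$

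*If $f_i(u_l)\ge\eta$ for all $i\ne l$, then $\sum_i\operatorname{vol}(D_i)\lesssim\rho^d$.*

**Proof** Fix $i\ne l$. The function $f_i$ is convex and vanishes at $u_i$, so $\eta(u_l-u_i)/f_i(u_l)\in S_i$. Hence $z\cdot(u_l-u_i)\le f_i(u_l)$ for every $z\in D_i$. With $w_i=\nabla g_i+2\rho u_i$, the definitions give

$$(w_l-w_i)\cdot(u_l-u_i)=f_i(u_l)+f_l(u_i)>0 .$$

If $w_i+z/2=w_l+z'/2$ for some $z\in D_i$ and $z'\in D_l$, the left side would be at most $\frac12(f_i(u_l)+f_l(u_i))$, which is impossible. The sets $w_i+D_i/2$ are therefore disjoint. They all lie in $(3+2\sqrt d)\rho\mathbb B$. ■

The first consequence is that a set of small volume meets few cores.

**Lemma 7** *Let $L\ge1$, and let $E$ be a union of $1$-cells. The number of pairs $(r,Q)$ such that $\|a_r\|\le LN^2$ and $Q\subseteq E$ is a $1$-cell meeting $K_r$ is*

$$\lesssim L^{d/2}N^d\sqrt{\operatorname{vol}E}.$$

**Proof** Group the cells by the parities of their coordinates. At the cost of a factor $2^d$, we may consider a single group, in which distinct cells are at distance at least $1/N$. List its pairs as $(r_i,Q_i)$, $i=1,\dots,m$, and choose $u_i\in K_{r_i}\cap Q_i$.

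Apply Lemma 6 with $\rho=LN^2$, $\eta=1$, $g_i=\ell_{r_i}$ and $h=\max_i g_i$. The condition $f_i(u_l)\ge1$ follows from the margin when $r_i\ne r_l$, and from $\rho\|u_i-u_l\|^2\ge1$ otherwise. Since $h-g_i$ is nonnegative and $2\rho$-Lipschitz, and vanishes at $u_i$,

$$(3\rho)^{-1}\mathbb B\subseteq S_i\subseteq N^{-1}\mathbb B .$$

Thus $D_i=S_i^\circ$, and $\sum_i\operatorname{vol}(S_i^\circ)\lesssim\rho^d$.

We claim that the sets $u_i+S_i/3$ are disjoint. For equal labels this follows from the distance between the centers. If $r_l\ne r_i$ and $v\in S_i$, then $g_i-g_l$ is at least $1$ at $u_i$ and at least $-1$ at $u_i+v$, so it is positive at $u_i+v/3$. By symmetry it is negative on $u_l+S_l/3$, which proves the claim. All these sets lie within distance $1/N$ of $E$, so $\sum_i\operatorname{vol}(S_i)\lesssim\operatorname{vol}E$.

Finally, (4) and the Cauchy–Schwarz inequality give

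$$m\lesssim\sum_i\sqrt{\operatorname{vol}(S_i)\operatorname{vol}(S_i^\circ)}\lesssim\sqrt{\rho^d\operatorname{vol}E}.\qquad■$$

The second consequence is that the slopes vary little on most cells.

**Lemma 8** *Let $\lambda\le\sqrt N$, $\delta=\lambda/N$ and $\rho>0$. Call a $\lambda$-cell steep if it meets cores $K_r$ and $K_s$ with $\|a_r\|\le\rho$ and $\|a_s-a_r\|>\lambda\rho\delta$. The total volume of the steep cells is $\lesssim\lambda^{-1/2}$.*

**Proof** In every steep cell fix such labels $r,s$ and a point of $K_r$. Put $\theta=\sqrt\lambda\,\delta$, and take a maximal subset $u_1,\dots,u_m$ of these points with pairwise distances at least $\theta$. Lemma 6 applies with $h$ the maximum of all the scores, $g_i$ the score of the label $r$ belonging to $u_i$, and $\eta=\rho\theta^2$.

Fix $i$, with its labels $r,s$. Since $S_i\subseteq\theta\mathbb B$ and $\theta\le1$, the set $D_i$ contains $\rho\theta\mathbb B$. Let $w=a_s-a_r$. The function $\ell_s-\ell_r$ is positive somewhere in the cell of $u_i$. For $v\in S_i$ we therefore have

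$$\eta\ge(\ell_s-\ell_r)(u_i+v)\ge w\cdot v-\sqrt d\,\delta\|w\| .$$

As $\eta\le\delta\|w\|$, this gives $w\cdot v\le(1+\sqrt d)\delta\|w\|$. Hence $\eta S_i^\circ$ contains a vector of length

$$\frac{\eta}{(1+\sqrt d)\delta}=\frac{\sqrt\lambda\,\rho\theta}{1+\sqrt d}.$$

This length is at most $\rho$, because $\lambda\delta\le1$, so the vector belongs to $D_i$. By convexity, $\operatorname{vol}(D_i)\gtrsim\sqrt\lambda(\rho\theta)^d$, and Lemma 6 yields $m\theta^d\lesssim\lambda^{-1/2}$. The balls of radius $(1+\sqrt d)\theta$ around the $u_i$ cover all the steep cells, which completes the proof. ■

### 5.2 Analysis

We now show that the number of labels passed on by a level decreases as a power of $\lambda$.

**Lemma 9** *For every level $\lambda$, the number of labels whose cores meet a $\lambda$-cell that is ever closed is $\lesssim A\lambda^{-\beta}$.*

**Proof** Put $L=\lambda^{1/(3d+8)}$, $\rho=LN^2$ and $\delta=\lambda/N$. Call a label $r$ *light* if $\|a_r\|\le\rho$. By (3), at most $4N^d/L^2\lesssim A\lambda^{-\beta}$ labels are not light, so it suffices to count light labels.

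Call $r$ *wide* if $\|a_r\|\le2\rho$ and $K_r$ meets more than $2^d$ of the $\lambda$-cells. Call a $\lambda$-cell *crowded* if it meets the cores of more than $\lambda^{d-1/2}$ wide labels.

*Crowded cells have small volume.* The core of a wide label contains two points at $\ell_\infty$ distance at least $\delta$. By convexity, every point of the core is an endpoint of a segment of $\ell_\infty$ length $\delta/2$ inside the core. So whenever the core meets a $\lambda$-cell $Q$, it meets at least $\lambda/2$ of the $1$-cells contained in $Q$ and its neighbors. Each $1$-cell is counted in this way for at most $3^d$ cells $Q$.

By Lemma 7, applied to the whole cube with $2L$ in place of $L$, the number of incidences between wide labels and $\lambda$-cells is therefore $\lesssim L^{d/2}N^d/\lambda$. The total volume of the crowded cells is

$$\lesssim\frac{L^{d/2}N^d/\lambda}{\lambda^{d-1/2}}\Big(\frac\lambda N\Big)^d=L^{d/2}\lambda^{-1/2}. \tag{5}$$

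*A cell that meets a light core stays open unless it is steep or crowded.* Let $Q$ meet $K_r$, where $r$ is light, and suppose that $Q$ is neither steep nor crowded. Every label $s$ received by $Q$ satisfies $\|a_s-a_r\|\le\lambda\rho\delta\le\rho$.

In the coordinates $\xi=(u-u_Q)/\delta$, the function $\ell_s-\ell_r$ has a gradient of norm at most $\lambda\rho\delta^2=L\lambda^3\le\lambda^4$. It vanishes somewhere in $Q$, since $Q$ is convex and meets both cores. Its constant term is thus at most $\sqrt d\,\lambda^4$ in absolute value. We can therefore write

$$\ell_s-\ell_r=U_s\cdot(\xi,1)/\sqrt n,\qquad\|U_s\|\le n\lambda^4 .$$

The rows $U_s$ classify the examples received by $Q$ with margin at least $1$. By Lemma 4 with $\sigma=1/(n\lambda^4)$, a copy that has received $j$ labels has made at most $\pi_\lambda j$ mistakes. Each of these labels has $\|a_s\|\le2\rho$, so it either is wide or has added $1$ to the credit of $Q$. Hence $j\le\operatorname{credit}(Q)+\lambda^{d-1/2}$ whenever the closing rule is tested, and $Q$ is never closed.

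*Counting the light labels.* Let $E$ be the union of the steep and the crowded cells. Lemma 8 and (5) give $\operatorname{vol}E\lesssim L^{d/2}\lambda^{-1/2}$. A light core that meets a closed cell must meet $E$. By Lemma 7, the number of such cores is

$$\lesssim L^{3d/4}\lambda^{-1/4}N^d=N^d\lambda^{-\beta}\lesssim A\lambda^{-\beta}.\qquad■$$

We can now prove the main theorem.

**Theorem 10** *For every $n\ge2$ there is a constant $C(n)$ such that, for all $k\ge2$ and $B\ge1$, Cascade makes at most*

$$C(n)\,\Phi(k)\ \le\ C(n)\,B^{2(n-1)/(n+3)}$$

*mistakes on every $B$-separable sequence. For fixed $n$ it runs in polynomial time.*

**Proof** The choice of $\lambda_0$ ensures that

$$\kappa/2\le A\lambda_0^{-\beta}\le\kappa,\qquad \ln\lambda_0\lesssim\ln(eA/\kappa). \tag{6}$$

Let $\lambda_*$ be the least power of two that is at least $\lambda_0$ and exceeds $\sqrt N$. We regard the fallback as level $\lambda_*$. Let $J_\lambda$ be the number of distinct labels received by level $\lambda$. We claim that $J_\lambda\lesssim A\lambda^{-\beta}$ for $\lambda_0\le\lambda\le\lambda_*$. For $\lambda=\lambda_0$, Corollary 3 gives $J_\lambda\le C_0\kappa$, and we use (6). An example reaches a later level $\lambda$ only if its $(\lambda/2)$-cell is closed, so in that case the claim follows from Lemma 9.

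Consider a level $\lambda<\lambda_*$. A cell $Q$ makes at most $1+\pi_\lambda(\operatorname{credit}(Q)+\lambda^{d-1/2})$ mistakes. There are $(N/\lambda)^d$ cells, and their credits sum to at most $2^dJ_\lambda$. The number of mistakes at this level is therefore

$$\lesssim(J_\lambda+N^d\lambda^{-1/2})\ln\lambda\lesssim A\lambda^{-\beta}\ln\lambda .$$

By Lemma 4 with $\sigma=1/B$, the fallback makes $\lesssim J_{\lambda_*}\ln 2B$ mistakes. Since $\lambda_*\ge\max\{2,\sqrt N\}$, we have $\ln2B\lesssim\ln\lambda_*$, so the same estimate holds at level $\lambda_*$. Summing over the levels and the $2n$ facets, and using (6), we bound the total by

$$\lesssim\sum_{i\ge0}A(2^i\lambda_0)^{-\beta}\ln(2^i\lambda_0)\lesssim\kappa\ln\frac{eA}\kappa .$$

As for the running time, each round inspects $O(\ln 2B)$ cells and calls one copy of Centroid. In any cell $Q$ of side $\delta$, the rows $\sqrt n\,(\delta a_r,\ell_r(u_Q))$ form a separating matrix of norm $\lesssim B$. Section 4.2 thus applies to every copy. ■

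## 6. A Matching Lower Bound

We place many independent threshold problems at well-separated points of the sphere. A long radial component in each prototype keeps the problems from interfering with one another.

**Theorem 11** *For all $n,k\ge2$ and $B\ge1$, there is a distribution over $B$-separable sequences on which every learner, deterministic or randomized, makes at least $c\,\Phi(k)$ mistakes in expectation.*

**Proof** If $A<2^{18}$, then $\Phi(k)$ is bounded, and a single unit instance with a random label from $\{1,2\}$ suffices. Otherwise let $G=\lceil2^{-19}\kappa\rceil$, so that $G\le\min\{k/2,\ \kappa,\ 2^{-18}A\}$. Put

$$m=\lfloor\log_4(2^{-16}A/G)\rfloor\ge1,\qquad H=2^{m+1},\qquad\theta=\tfrac14G^{-1/(n-1)},\qquad\rho=2H/\theta^2 .$$

A maximal $4\theta$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $(4\theta)^{-(n-1)}=G$ points. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_G\in\mathbb R^n$ at pairwise distances at least $4\theta$. Choose unit vectors $e_g\perp v_g$, and independent uniform thresholds $\tau_g\in\{0,\dots,2^m-1\}$. Define

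$$M_{2g-1}=\rho v_g,\qquad M_{2g}=\rho v_g+\frac H\theta e_g-(2\tau_g+1)v_g,$$

and let all other rows be zero. The instances at site $g$ are $x=v_g+\theta i2^{-m}e_g$, for integers $1\le i<2^m$.

On such an instance, the two rows of site $g$ score $\rho$ and $\rho+2i-2\tau_g-1$. These scores differ by at least $1$, and the second is larger exactly when $i>\tau_g$. For another site $g'$, write $\|v_g-v_{g'}\|=s\theta$, where $s\ge4$. Then

$$v_{g'}\cdot x\le1-\frac{s^2\theta^2}2+s\theta^2\le1-\frac{s^2\theta^2}4,\qquad|e_{g'}\cdot x|\le(s+1)\theta .$$

Since $\|x\|\le\sqrt2$ and $2\tau_{g'}+1\le H$, both rows of site $g'$ score at most

$$\rho-Hs^2/2+H(s+1)+\sqrt2H\le\rho-1 .$$

The zero rows also score at most $\rho-1$. Thus $\mathbf M$ labels every instance with margin at least $1$.

Each nonzero row has norm at most $2\rho$. With $\alpha=(n+3)/(n-1)$ we obtain

$$2\|\mathbf M\|^2\le16G\rho^2=2^{16}4^mG^\alpha\le(A/G)\,G^\alpha\le A^\alpha=B^2 .$$

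After dividing the instances by $\sqrt2$ and multiplying $\mathbf M$ by $\sqrt2$, every sequence of these examples is $B$-separable.

At each site in turn, present the $m$ instances of a binary search for $\tau_g$. Given the past, each label is uniform on $\{2g-1,2g\}$. The expected number of mistakes is therefore at least $Gm/2$. Finally, $G\ge2^{-19}\kappa$, and $m$ is at least an absolute multiple of $\ln(eA/G)\ge\ln(eA/\kappa)$. ■

## 7. Several Prototypes per Class and the Non-separable Case

Consider now a finite collection $P$ of prototypes, each assigned to a class, with any number of prototypes in a class. An example $(x,y)$ is *clean* for $P$ if some prototype of class $y$ scores at least $1$ more on $x$ than every prototype of every other class.

With several prototypes per class, cleanness is not a convex condition on $P$, and the cutting-plane argument does not apply. We use a finite cover instead. The following lemma is proved in Appendix A. It allows $J=\infty$, with $\Phi(\infty)=A$.

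**Lemma 12** *For every $J\ge1$ there is a family $\mathcal F$ of subsets of $\mathbb R^n$, each of size at most $C\Phi(J)$, such that $\ln|\mathcal F|\le Cn\Phi(J)$ and the following holds. Every finite nonempty $P$ with $|P|\le J$ and $\sum_{p\in P}\|p\|^2\le B^2$ satisfies $\operatorname{dist}(P,Q)<1/4$ for some $Q\in\mathcal F$.*

**Theorem 13** *Given $n$, $B$ and $J$, there is a deterministic learner with the following guarantee. Let the instances lie in $\mathbb B$, and let $P$ be any collection of at most $J$ labeled prototypes with $\sum_{p\in P}\|p\|^2\le B^2$. If all but $\nu$ examples are clean for $P$, then the learner makes at most*

$$Cn\,\Phi(J)+5\nu$$

*mistakes.*

**Proof** Each $Q\in\mathcal F$ divides $\mathbb R^n$ into regions according to which of its points has the highest score, with a fixed rule for ties. Associate with $Q$ an expert that predicts the label most recently seen in the region of the current instance.

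Choose $Q$ with $\operatorname{dist}(P,Q)<1/4$. Suppose that clean examples $(x,y)$ and $(x',y')$ with $y\ne y'$ lie in the same region of $Q$. Then $h_Q(x+x')=h_Q(x)+h_Q(x')$. A prototype of $P$ with the highest score on $x+x'$ cannot belong to both classes, so

$$h_P(x+x')\le h_P(x)+h_P(x')-1 .$$

Subtracting gives $1\le4\operatorname{dist}(P,Q)$, a contradiction. All clean examples in a region thus have the same label. The expert can err only on the first example in a region, on an unclean example, or on the next example in the same region after an unclean one. It makes at most $|Q|+2\nu$ mistakes.

Combine the experts by the weighted majority method of Littlestone and Warmuth (1994). Start with unit weights, predict a label of largest total weight, and halve the weight of every expert that errs. When the combined prediction is wrong, the correct label has at most half of the weight, so the total weight drops by at least a quarter. The number of mistakes is therefore at most

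$$\frac{\ln|\mathcal F|+(|Q|+2\nu)\ln2}{\ln(4/3)}\le Cn\Phi(J)+5\nu .\qquad■$$

Taking $J=k$ and $\nu=0$, we see that the optimal mistake bound for $B$-separable sequences lies between $c\,\Phi(k)$ and $Cn\,\Phi(k)$ for all values of the parameters.

Theorem 13 also applies to the setting of Theorem 4 of Crammer and Singer (2003). Their bound is $2(R+D)^2/\gamma^2$, where $D^2$ is the sum of the squared shortfalls from margin $\gamma$. At most $4D^2/\gamma^2$ examples have margin below $\gamma/2$. Running our learner with $2B$ in place of $B$ therefore gives at most $Cn\Phi(k)+20D^2/\gamma^2$ mistakes.

## 8. Summary

Under the hypothesis of Crammer and Singer's theorem, we determined the order of the optimal mistake bound in every fixed dimension, for every margin and every number of classes, and attained it in polynomial time. The class-independent rate is $(R/\gamma)^{2(n-1)/(n+3)}$. Allowing several prototypes per class does not change this rate.

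Our algorithms are more expensive than the Perceptron and are not ultraconservative. Cascade does not predict with a single prototype matrix, and our bound on its constant $C(n)$ grows rapidly with $n$. The learner of Section 7 has a constant linear in $n$ but is not efficient. It remains open to determine the exact dependence on $n$, and to decide whether an ultraconservative algorithm can attain the optimal rate.

## Appendix A. Technical Proofs

We use the following covering theorem.

**Theorem 14 (Arya, da Fonseca and Mount, 2023)** *Let $K\subset\mathbb R^n$ be a convex body with its centroid at the origin, and let $0<\zeta\le1$. Then $K$ is covered by at most $C^n\zeta^{-(n-1)/2}$ convex bodies $z_i+D_i$ such that $D_i=-D_i$ and $z_i+2D_i\subseteq(1+\zeta)K$.*

It lets us turn a coarse approximation of a set of prototypes into a finer one.

**Lemma 15** *Let $0<\delta\le\epsilon\le\rho$, and let $Q\subset\mathbb R^n$ be finite and nonempty. There is a set $Z$ with*

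$$|Z|\le(C_1\epsilon/\delta)^n(\rho/\epsilon)^{(n-1)/2}$$

*such that every finite nonempty $P\subset\rho\mathbb B$ with $\operatorname{dist}(P,Q)\le\epsilon$ is within distance $\delta$ of a subset of $Z$ of size at most $|P|$.*

**Proof** We may assume that such a $P$ exists. Let $K=\operatorname{conv}Q+\epsilon\mathbb B$. For every such $P$,

$$P\subseteq K\subseteq\operatorname{conv}P+2\epsilon\mathbb B\subseteq3\rho\mathbb B .$$

Apply Theorem 14 about the centroid of $K$, with $\zeta=\epsilon/(6\rho)$. The resulting bodies satisfy $z_i+2D_i\subseteq K+\epsilon\mathbb B$. Put $t=\delta/(3\epsilon)$. By the usual volume argument, each $z_i+D_i$ is covered by at most $(3/t)^n$ translates of $tD_i$. Let $Z$ be the set of their centers.

For $p\in P$, choose $i$ with $p\in z_i+D_i$, and then $p'\in Z$ with $p'-p\in tD_i$. We have $p+D_i\subseteq z_i+2D_i\subseteq\operatorname{conv}P+3\epsilon\mathbb B$. Since $D_i$ is symmetric, every unit vector $x$ satisfies

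$$|(p'-p)\cdot x|\le t\,(h_P(x)-p\cdot x)+\delta .$$

Thus $p'\cdot x\le h_P(x)+\delta$ for every $p$, and $p'\cdot x\ge h_P(x)-\delta$ when $p$ attains $h_P(x)$. The points $p'$ form the required subset. ■

**Lemma 16** *Let $j\ge1$ be real and let $\rho>0$. The nonempty subsets of $\rho\mathbb B$ of size at most $j$ have a cover of radius $1/10$, by sets of size at most $j$, whose cardinality has logarithm at most $Cnj\ln(2+\rho j^{-2/(n-1)})$.*

**Proof** The single set $\{0\}$ is a cover of radius $\rho$. Let $I=\lfloor\frac2{n-1}\log_2j\rfloor$. For $i=0,\dots,I-1$, we pass from radius $2^{-i}\rho$ to half that radius. To do so, replace each member $Q$ of the cover by all nonempty subsets of size at most $j$ of the set $Z$ from Lemma 15. At step $i$,

$$|Z|\le q_i:=(2C_1)^n\,2^{-(I-i)(n-1)/2}\,j .$$

The logarithm of the cardinality of the cover grows by at most $q_i$. If $q_i>j$, it also grows by at most $j\ln(eq_i/j)=O(nj)$. Since $(n-1)/2\ge n/4$, the number of steps with $q_i>j$ is bounded by an absolute constant. The other steps contribute a geometric series with sum $O(j)$.

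The radius is now $\epsilon=2^{-I}\rho\le2\rho j^{-2/(n-1)}$. If $\epsilon>1/10$, perform one more step with $\delta=1/10$. In this step $|Z|\le(10C_1\epsilon)^nj$, so the logarithm grows by $O(nj\ln(2+\epsilon))$. ■

**Proof of Lemma 12:** Let $j=\min\{J,C_0A\}$. By Lemma 2, $P$ is within distance $1/20$ of a subset $P'$ of size at most $j$. Put $\rho_i=2^{i+1}B/\sqrt j$ and $j_i=4^{-i}j$. Divide $P'$ into shells. Shell $0$ contains the points of norm at most $\rho_0$, and shell $i\ge1$ contains those with norm in $(\rho_{i-1},\rho_i]$. Shell $i$ has at most $j_i$ points, and it is empty if $j_i<1$.

For every $i$ with $j_i\ge1$, take the cover of Lemma 16 with parameters $j_i,\rho_i$, and add the empty set to it. Let $\mathcal F$ consist of the nonempty unions formed by choosing one member of each cover. Every union has at most $4j/3$ points, and one of them is within distance $1/10+1/20<1/4$ of $P$.

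With $\alpha=(n+3)/(n-1)\le5$, we have $\rho_ij_i^{-2/(n-1)}\le2^{5i+1}(A/j)^{\alpha/2}$. Consequently,

$$\ln|\mathcal F|\le Cn\sum_{i\ge0}4^{-i}j\big(i+\ln(2+A/j)\big)=O\big(nj\ln(2+A/j)\big).$$

If $J\le A$, then $j=J$. Otherwise $A\le j\le C_0A$. In both cases $j$ and $j\ln(2+A/j)$ are $O(\Phi(J))$. ■
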